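# Optimal Sample Complexity of Robust Policy Design in Bounded-Degree Multi-Agent MDPs Under Probabilistic Agent Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner samples a system of $N$ agents and must choose one policy that performs well after a random subset of the agents drops out. We determine how many pre-dropout transitions this takes. Our setting has bounded degree, bounded local alphabets, rewards averaged over agents, and nonzero transition probabilities bounded away from zero. Only the values of these probabilities are unknown. Each surviving agent marginalizes its missing parents under a known distribution, which also fills in the missing inputs of the policy.

We show that an $\epsilon$-optimal robust policy has minimax sample complexity $\Theta(N/\epsilon^2)$. We then let the deployed policy ask $m$ agents whether they are still present. For fixed small $\epsilon$, the sample complexity of matching the optimal robust policy becomes $\Theta(\min\{N,(N/m)^2\})$, with no logarithmic factors. Polling any fixed fraction of the agents therefore removes the dependence on $N$.

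The lower bounds hold for every survival probability and discount factor in $(0,1)$, provided that $N$, the degree bound and the alphabet bound are large enough and that $\epsilon$ and the probability floor are small enough. They come from a discontinuous phase transition in inferring who has left. The upper bound with polling comes from a leave-one-out sampler that makes the unknown system reproduce the law of an estimated model exactly. All guarantees are in expectation and concern samples, not computation.

## 1. Introduction

Large multi-agent systems can be learned because each agent responds to few others. One observed transition of the system supplies a sample for every agent, so the data needed to estimate a typical agent's behavior does not grow with the population. When rewards are averaged and discounted, it is natural to expect the same of the data needed for good control.

Work on factored Markov decision processes (MDPs) replaces the exponential size of the state space by the sizes of the local transition tables [3]–[6]. Work on networked MDPs uses the decay of influence with distance to learn from local neighborhoods [7], [8]. These results concern systems whose membership is fixed and known. This paper shows what changes when it is not.

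### 1.1 Agent Dropout

Fiscko, Kar and Sinopoli [1], extending [2], study a central planner (CP) whose agents leave independently with known probabilities. The CP can sample only the intact system. To avoid treating $2^N$ realizations separately, and to cover applications where policies cannot be switched, they seek a single *robust policy* that maximizes the expected post-dropout value. They propose an importance sampling estimator for a given policy, but do not determine how much data is needed to find a near-optimal one.

A single policy is not told which realization has occurred, so it faces a latent MDP with $2^N$ contexts. General guarantees for latent MDPs [9] and for hindsight-observable problems [10] grow with the number of contexts or hidden states. Shi, Liang and Shroff [11] allow queries to part of a hidden state. They prove hardness in general and regret bounds for two subclasses. Rosenberg and Mansour [5] give a regret lower bound that grows with the number of factors, using parent sets of logarithmic size. To our knowledge, the dependence on $N$ for robust policies at bounded degree has not been determined, nor has the exchange rate between samples and queries.

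### 1.2 Main Contributions

Let $n^*(\epsilon,m)$ be the number of pre-dropout transitions needed to come within $\epsilon$ of the optimal robust value, in expectation, when the deployed policy may poll $m$ agents. Under Assumptions 1–4 below, and in the parameter range of Theorem 4, we prove

$$n^*(\epsilon,0)=\Theta(N/\epsilon^2),\qquad n^*(\epsilon,m)=\Theta\big(\min\{N,(N/m)^2\}\big)\ \text{ for fixed small }\epsilon .$$

This has two consequences.

First, one robust policy is harder to learn than a separate policy for each realization. The separate policies can be learned, to small average loss, from a sample whose size does not depend on $N$. The single policy needs order $N$ transitions by any method.

Second, polls substitute for samples at a sharp rate. Up to order $\sqrt N$ polls save only a constant factor. Beyond that, the required sample size falls as $m^{-2}$.

The lower bound rests on a jump in a Bayes error. Such jumps are familiar in planted inference [12], and are proved as all-or-nothing phenomena for sparse signals in [13]–[15]. Concentration of the relevant free energies is also a standard tool [16]. We need a version with a dense signal, bounded degrees, a window of width $N^{-1/2}$ and tolerance to advice, and we prove it directly.

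The upper bound borrows an idea from mechanism design [17], [18]: feed a black box a surrogate input with exactly the distribution it expects. Exact simulation from samples of an unknown law goes back to Bernoulli factories [19]. Here the surrogate must be produced from a fixed number of samples and, for most agents, without knowing which entry of the transition table generated the observation.

Sections 2 and 3 give the model and the problems. Section 4 proves the lower bounds, and Section 5 gives the matching methods.

## 2. Preliminaries

### 2.1 Multi-Agent MDPs

Agent $i\in[N]$ has a state in $\mathcal X_i$ and receives a control in $\mathcal A_i$ from the CP. Both sets have at most $q$ elements. Write $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal A=\prod_i\mathcal A_i$. The discount factor is $\gamma\in(0,1)$ and the initial distribution is $\mu_0$.

**Assumption 1.** The transitions factor as
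$$P(x'\mid x,a)=\prod_{i=1}^N p_i(x_i'\mid x_{pa(i)},a_i).$$
Each parent set $pa(i)$, which may contain $i$, has at most $\Delta$ elements. Each agent belongs to at most $\Delta$ parent sets, where $\Delta\ge2$. Every nonzero entry of every $p_i$ is at least $\kappa>0$.

We call $\ell=(x_{pa(i)},a_i)$ a *row* of agent $i$. An agent has at most $q^{\Delta+1}$ rows.

**Assumption 2.** The reward is $N^{-1}\sum_i r_i(x_i,a_i)$, with $r_i\in[0,1]$.

Logarithms are natural, and $h$ is the binary entropy function.

## 3. Problem Statement

### 3.1 Probabilistic Agent Dropout

Let $w_1,\dots,w_N$ be independent Bernoulli$(\beta)$ variables, with $\beta\in(0,1)$. The agents in $W=\{i:w_i=1\}$ are *active*. The others have left permanently and earn no reward.

Fix a distribution $\mu$ on $\mathcal X$. In [1] it is the pre-dropout stationary distribution. Our upper bounds allow any $\mu$. In our lower bounds, $\mu$ is the unique pre-dropout stationary distribution under every policy.

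**Assumption 3.** Given the current state and control, the active agents move independently, with
$$p_i^W(\cdot\mid x,a_i)=\mathbb E_{z\sim\mu}\,p_i(\cdot\mid x_{pa(i)\cap W},z_{pa(i)\setminus W},a_i).\tag{1}$$

This is the agent-wise marginalization in Assumption 4 of [1]. That paper also writes a joint version, in which all agents share one draw of $z$. We treat only (1), which preserves transition independence.

### 3.2 Robust Policies and Polling

A policy on $\mathcal X$ is applied after dropout by marginalizing its missing inputs. Equivalently, it sees the *completed state* $x_t$. The active coordinates of $x_t$ are the true states, initialized from $\mu_0$. The other coordinates come from a fresh draw from $\mu$ at each time. The robust value is
$$V_R^\pi=\mathbb E\sum_{t\ge0}\frac{\gamma^t}{N}\sum_i w_i\,r_i(x_{t,i},a_{t,i}).$$
Let $V_R^*$ be its maximum over stationary randomized policies on $\mathcal X$.

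A *poll* of agent $i$ reveals $w_i$. Let $\Pi_m$ be the class of randomized policies that use the history of completed states and controls, and make at most $m$ adaptive polls in total. Thus $\Pi_0$ contains the stationary robust policies, while $\Pi_N$ permits a separate policy for every realization.

**Assumption 4.** The learner knows the graph, the rewards, $\beta,\gamma,\mu_0,\mu$, and the support of each row. It does not know the nonzero transition probabilities. It observes $n$ transitions of the pre-dropout system, from state-control pairs that it may choose adaptively.

Let $\mathcal R(N,n,m)$ be the minimax value of $V_R^*-\mathbb E V_R^{\hat\pi}$, over learners returning $\hat\pi\in\Pi_m$ and systems satisfying Assumptions 1–4. Let $n^*(\epsilon,m)$ be the least $n\ge1$ with $\mathcal R(N,n,m)\le\epsilon$.

**Problem 1.** Determine $n^*(\epsilon,0)$.

**Problem 2.** Determine how $n^*(\epsilon,m)$ decreases with $m$.

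## 4. Limits of the Robust Policy

A good robust policy must infer who has left from the behavior of those who remain. We first construct an inference problem whose error jumps. We then place a control problem at the jump.

### 4.1 Inferring the Dropout Realization

Consider $L$ agents and identify $w\in\{0,1\}^L$ with its support. Write $\|S\|=|S|/L$ and $\operatorname{dist}(w,w')=\|w\triangle w'\|$. Call $w$ *typical* if $|\,\|w\|-\beta\,|\le L^{-1/3}$. A Bernoulli$(\beta)$ vector is typical with probability $1-o(1)$. All asymptotics in this section are as $L\to\infty$ with $\beta$ fixed.

Choose the following constants in order. They depend only on $\beta$.

- Set $\rho_0=10^{-4}$, $\xi=10^{-6}$, $h_0=-\log\max\{\beta,1-\beta\}$ and $\tau=h_0/4$.
- Take $d\in(0,\beta/2)$ with $h(d)+\frac d2\big|\log\frac{\beta}{1-\beta}\big|\le\tau\rho_0/240$.
- Take an integer $k$ with $\rho:=\rho_0\beta/k\le d/100$, $\ (1-d^2/16)^k\le1/20$ and $(1+d^2/8)^k\ge2$.
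- Set $A=\lceil4/(\xi\beta^k)^2\rceil$ and $D=\lceil8k^2A/(\xi\beta^k)\rceil$.

Put $M=AL$ and $M_0=\beta^kM$, so that $M_0\ge4000L/\beta$.

Given sets $I_j\subseteq[L]$, called *tests*, define
$$v_j(w)=\mathbf 1\{I_j\subseteq w\},\qquad e(w)=\sum_jv_j(w),\qquad T(w,w')=\#\{j:v_j(w)\ne v_j(w')\}.$$

**Lemma 1 (Test Design).** For large $L$ there are at most $M$ nonempty tests, each of size at most $k$ and with each element in at most $D$ of them, such that every typical $w$ satisfies the following.

(a) $0.9M_0\le e(w)\le1.1M_0$.

(b) If $\operatorname{dist}(w,w')\le\rho$ then $T(w,w')\le3\rho_0M_0$. Otherwise $T(w,w')\ge\rho_0M_0/4$.

(c) Let $w'$ have any distribution on $\{\operatorname{dist}(w,\cdot)\ge d\}$, and let $u_j=\mathbb P(v_j(w')\ne v_j(w))$. Then $\sum_ju_j^2\ge M_0/8$.

*Proof.* Draw $M$ independent uniform $k$-tuples from $[L]$ and take their sets of entries. By Hoeffding's inequality and a union bound, $|e(S)-M\|S\|^k|\le\xi M_0/2$ for all $S$, with probability at least $1-2^{L+1}e^{-2L}$.

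Delete every test containing an element that lies in more than $D$ tests. By Markov's inequality, a given test is deleted with probability at most $k^2A/D\le\xi\beta^k/8$. With probability at least $3/4$, at most $\xi M_0/2$ tests are deleted. Hence some design obeys the degree bound and
$$|e(S)-M\|S\|^k|\le\xi M_0\quad\text{for all }S\subseteq[L].\tag{2}$$
This gives (a). Write $\omega=\|w\|=\beta+o(1)$.

For (b), first suppose $\operatorname{dist}(w,w')\le\rho$. Then
$$T\le e(w\cup w')-e(w\cap w')\le M_0\big[e^{\rho_0}-(1-\rho_0)+2\xi+o(1)\big]\le3\rho_0M_0 .$$
Otherwise let $S$ be the larger of $w$ and $w'$. Then $\|S\|\ge\omega$ and $\|w\cap w'\|\le\|S\|-\rho/2$. By (2) and convexity of $s\mapsto s^k$,
$$T\ge M[\omega^k-(\omega-\rho/2)^k]-2\xi M_0\ge M_0\big[1-e^{-\rho_0/2}-2\xi-o(1)\big]\ge\rho_0M_0/4 .$$

For (c), first suppose that $\|w\setminus w'\|\ge d^2/16$ with probability at least $1/2$. On this event, (2) gives $e(w\cap w')\le M_0/10$. Therefore $\sum_{j:v_j(w)=1}u_j\ge0.4M_0$. This sum has at most $1.1M_0$ terms, so Cauchy–Schwarz gives (c).

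In the remaining case, let $w',w''$ be independent samples conditioned on $\|w\setminus w'\|<d^2/16$, an event of probability at least $1/2$. Each has at least $dL/2$ elements outside $w$. By Cauchy–Schwarz,
$$\mathbb E\|(w'\cap w'')\setminus w\|=\frac1L\sum_{u\notin w}\mathbb P(u\in w')^2\ge\frac{d^2}4 .$$
Also $\|w'\cap w''\cap w\|\ge\omega-d^2/8$. Hence $\mathbb E\|w'\cap w''\|\ge\omega+d^2/8$. By (2) and Jensen's inequality,
$$\sum_{j:v_j(w)=0}u_j^2\ge\tfrac14\big[\mathbb E\,e(w'\cap w'')-e(w)\big]\ge\tfrac14\big[2-\xi-1.1-o(1)\big]M_0\ge\frac{M_0}8.\qquad\blacksquare$$

Fix this design, and let $w$ be Bernoulli$(\beta)$. Given $w$, draw independent signs $S_j\in\{\pm1\}$ with $\mathbb E S_j=v_j(w)/2$. Each test *fires* independently with probability $\lambda$. The observation is $Y_j=S_j$ if test $j$ fires, and $Y_j=0$ otherwise.

Let $\operatorname{err}(\lambda)=\min_{\hat w}\mathbb E\operatorname{dist}(\hat w(Y),w)$. This function is nonincreasing, because observations can be discarded. Put $\lambda_1=\tau L/M_0$, which does not depend on $L$.

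**Lemma 2 (Discontinuity of Inference).** There is $K=K(\beta)$ such that, for all large $L$, some $\lambda^*\in(2\lambda_1,\beta/4]$ has the following properties.

(i) If $\lambda\ge\lambda^*+K/\sqrt L$, then $\operatorname{err}(\lambda)\le d/30$.

(ii) Suppose $0\le m\le\beta dL/32$ and $\lambda_1\le\lambda\le\lambda^*-(K\sqrt L+m)/L$. Let $\mathcal C\subseteq[L]$ be an independent Bernoulli$(\beta)$ set. Let $\mathcal L$ be a list of at most $2^m$ guesses that is conditionally independent of $w$ given $(Y,\mathcal C)$. Then
$$\mathbb E\min_{g\in\mathcal L}|(g\triangle w)\cap\mathcal C|\ge\beta dL/5 .$$

*Proof.* The posterior probability of $w'$ is proportional to
$$\Lambda(w')=\beta^{|w'|}(1-\beta)^{L-|w'|}\prod_j\big(1+Y_jv_j(w')/2\big).$$
Let $Z_{\rm near}$, $Z_{\rm mid}$ and $Z_{\rm far}$ be the sums of $\Lambda(w')$ over $\operatorname{dist}(w,w')$ in $[0,\rho]$, $(\rho,d)$ and $[d,1]$, respectively. Define
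$$\Psi=\log(Z_{\rm far}/Z_{\rm near}),\qquad\psi(\lambda)=\mathbb E\Psi .$$

*Step 1: The middle range is negligible.* The Bhattacharyya coefficient of $(1/2,1/2)$ and $(3/4,1/4)$ is at most $1-1/30$. For typical $w$ and $\lambda\ge\lambda_1$, Lemma 1(b) and subadditivity of the square root give
$$\mathbb E\Big[\sqrt{Z_{\rm mid}/\Lambda(w)}\,\Big|\,w\Big]\le\exp\Big(Lh(d)+\frac{dL}2\Big|\log\frac\beta{1-\beta}\Big|-\frac{\lambda\rho_0M_0}{120}\Big)\le e^{-\tau\rho_0L/240}.$$
Since $\Lambda(w)\le Z_{\rm near}$, Markov's inequality yields, uniformly over $\lambda\ge\lambda_1$,
$$\mathbb P\big(Z_{\rm mid}\le e^{-\tau\rho_0L/240}Z_{\rm near}\big)=1-o(1).\tag{3}$$

*Step 2: $\Psi$ concentrates.* Generate each $Y_j$ from $v_j(w)$ and an independent uniform variable. Changing one $Y_j$ changes $\Psi$ by at most $2\log3$.

Now flip $w_u$ with $Y$ fixed. Flipping coordinate $u$ of $w'$ maps each old distance range bijectively onto the new one. It changes $\log\Lambda(w')$ by at most $|\log\frac\beta{1-\beta}|+D\log2$. In addition, the flip of $w_u$ changes at most $D$ observations.

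Thus $\Psi$ has bounded differences in at most $L+M$ independent variables. The Efron–Stein inequality gives
$$\operatorname{Var}\Psi\le C_1L,\qquad C_1=C_1(\beta).\tag{4}$$

*Step 3: $\psi$ decreases at a linear rate.* Differentiating in the firing probability gives
$$\psi'(\lambda)=\sum_j\mathbb E\big[\Psi_{j\text{ fires}}-\Psi_{j\text{ does not}}\big].$$
Fix either the near or the far range. Let $u_j$ be the probability that $v_j(w')\ne v_j(w)$ under the posterior restricted to that range. Let $\bar u_j$ be the same probability with the factor of test $j$ omitted.

Firing test $j$ multiplies the sum over the range by $(1+S_jv_j(w)/2)(1+\bar u_j(X_j-1))$, where
$$X_j=\frac{1+S_j(1-v_j(w))/2}{1+S_jv_j(w)/2}\in[1/2,2].$$
The first factor cancels in $\Psi$. Given $w$, the variable $X_j$ is independent of $\bar u_j$, has mean $1$, and has variance $1/4$ or $1/3$.

For $s\in[-1/2,1]$ we have $s-s^2\le\log(1+s)\le s-s^2/4$. Hence
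$$-\bar u_j^2/3\le\mathbb E_{X_j}\log\big(1+\bar u_j(X_j-1)\big)\le-\bar u_j^2/16 .$$
Moreover $\bar u_j/2\le u_j\le2\bar u_j$. For typical $w$, Lemma 1 gives $\sum_j(u_j^{\rm far})^2\ge M_0/8$ and $\sum_ju_j^{\rm near}\le3\rho_0M_0$. Atypical $w$ contribute $o(L)$. Therefore
$$\psi'(\lambda)\le-\frac{M_0}{512}+4\rho_0M_0+o(L)\le-\frac{M_0}{1000}\le-\frac{4L}\beta .\tag{5}$$

*Step 4: Locating the zero.* We have $\psi(0)\le Lh(\beta)\le L$, so (5) gives $\psi(\beta/4)\le0$.

Suppose that $\psi(3\lambda_1)\le-\tau L/2000$, and take $\lambda=3\lambda_1$. By (3) and (4), a posterior sample lies within distance $\rho$ of $w$ with probability $1-o(1)$. Any ball of radius $\rho$ has prior mass at most $e^{(h(\rho)-h_0)L}\le e^{-h_0L/2}$. Data processing then gives
$$I(w;Y)\ge(1-o(1))h_0L/2 .$$
On the other hand, comparing with the law in which all $v_j$ vanish gives
$$I(w;Y)\le3\lambda_1\,\mathbb E e(w)\,\mathrm{KL}(\tfrac34\,\|\,\tfrac12)\le3\lambda_1\cdot1.2M_0\cdot\tfrac14\le h_0L/4 .$$
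This is a contradiction. By (5), $\psi(2\lambda_1)>-\tau L/2000+\lambda_1M_0/1000>0$. Let $\lambda^*$ be the zero of $\psi$.

*Step 5: Proof of (i).* Choose $K\ge1$ with $C_1/(9K^2)\le d/100$. By (5), $\psi(\lambda)\le-4K\sqrt L$. By (4), $\Psi\le-\sqrt L$ except with probability $d/100$. Together with (3), this shows that a posterior sample has expected distance at most $\rho+d/100+o(1)\le d/30$ from $w$.

*Step 6: Proof of (ii).* Now (3)–(5) show that, with probability $0.99-o(1)$, the posterior mass of $\{\operatorname{dist}(w,\cdot)<d\}$ is at most $2e^{-\sqrt L-m}$. Define
$$\mathcal B(w)=\{w':|(w\triangle w')\cap\mathcal C|<\beta dL/2\}.$$
By the Chernoff bound, a fixed far $w'$ lies in $\mathcal B(w)$ with probability at most $e^{-\beta dL/8}$ over $\mathcal C$. By Markov's inequality, the far part of $\mathcal B(w)$ has posterior mass at most $e^{-\beta dL/16}\le e^{-\sqrt L-m}$ with probability $1-o(1)$.

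Given $(Y,\mathcal C)$, call a vector *isolated* if its set $\mathcal B$ has posterior mass at most $3e^{-\sqrt L-m}$. We have shown that the true $w$ is isolated with probability at least $0.98$.

Fix a guess $g$, and consider the isolated vectors that differ from $g$ in fewer than $\beta dL/4$ places of $\mathcal C$. They all lie in the set $\mathcal B$ of any one of them, so their total posterior mass is at most $3e^{-\sqrt L-m}$. Thus some guess in $\mathcal L$ is this close to $w$ with probability at most $0.02+3\cdot2^me^{-\sqrt L-m}\le0.03$. This proves (ii). $\blacksquare$

For a single guess, the coordinatewise Bayes rule is optimal on every $\mathcal C$. The least expected number of errors on $\mathcal C$ is therefore $\beta L\operatorname{err}(\lambda)$. Taking $m=0$ in (ii) gives
$$\operatorname{err}(\lambda^*-K/\sqrt L)-\operatorname{err}(\lambda^*+K/\sqrt L)\ge d/6.\tag{6}$$

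### 4.2 Value Theorem

**Theorem 1 (Lower Bounds).** For every $\beta\in(0,1)$ there are $\Delta_0,N_0$ and $\kappa_0,c>0$ with the following property. Let $\Delta\ge\Delta_0$, $q\ge4$, $\kappa\le\kappa_0$, $\gamma\in(0,1)$, $N\ge N_0$ and $n\ge1$. Then
$$\mathcal R(N,n,0)\ge c\gamma^2\min\{1,\sqrt{N/n}\}.$$
Moreover, for $m\ge1$,
$$\mathcal R(N,n,m)\ge c\gamma^2\quad\text{whenever}\quad n\le c\min\{N,(N/m)^2\}.$$

*Proof.* Put $L=\lfloor N/(A+2)\rfloor$ and
$$\delta=c_1/\sqrt n,\qquad c_1=\min\{\beta\sqrt{\lambda_1}/6,\ \lambda_1/2,\ \beta d/8\}.$$
We will choose $\lambda_0$ so that $\lambda_0\pm\delta\in[\lambda_1,\beta/2]$.

*The system.* There are three kinds of agents. Any remaining agents have one state and no reward.

- **Hidden agents** $u\in[L]$ have no parents. Their states are independent uniform signs at every time, including time $0$.
- **Sensors**, one per test, have parents $I_j\cup\{j\}$ and states $\{\text{ready},-1,0,1\}$. They start ready. Sensor $j$ has an unknown parameter $\theta_j\in\{\pm1\}$ and controls $(a,b)\in\{\pm1\}^2$. When ready, it fires with probability $(\lambda_0+\delta\theta_ja)/\beta$. On firing it moves to a sign with mean $\frac b2\prod_{u\in I_j}x_u$. In every other case it moves to $0$.
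- **Checkers**, one per hidden agent $u$, have $u$ and themselves as parents. A checker starts in "wait", moves to "armed", then to "win" or "idle", and then stays idle. When armed, the control "safe" wins with probability $3/4$. The control "bet $y$", for $y=\pm1$, wins exactly when $x_u=y$.

The only reward is $1$ for a checker in the state "win". The assumptions hold with $\Delta_0=\max\{k,D\}+1$ and $\kappa_0=\lambda_1/4$.

Under every policy, the unique stationary distribution $\mu$ has uniform hidden states, sensors at $0$ and idle checkers. The other sensor and checker states are transient. Neither $\mu$ nor the supports depend on $\theta$.

*Value as estimation error.* Let $w$ denote the statuses of the hidden agents, and let $\mathcal C$ be the set of $u$ whose checker is active. Put $g_u=1$ if the policy bets at checker $u$ at time $1$, and $g_u=0$ otherwise.

By (1), a bet wins with probability $1/2$ if $w_u=0$. If $w_u=1$, a bet on the observed state wins surely. Hence
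$$V_R^\pi\le\frac{\gamma^2}{4N}\Big[\beta(3+\beta)L-\mathbb E|(g\triangle w)\cap\mathcal C|\Big],\tag{7}$$
with equality if every bet is on the observed state.

*A stationary policy that knows $\theta$.* Give sensor $j$ the control $a=\theta_j$, $\ b=\prod_{u\in I_j}x_u$. If every agent in $I_j$ is active, the fired sign has mean $1/2$. Otherwise, by (1), it has mean $0$. A dropped sensor appears in state $0$.

The completed sensor states at time $1$ therefore have the law of $Y$ with $\lambda=\lambda_0+\delta$. Apply the Bayes rule to them to obtain $g$, and bet on the observed state wherever $g_u=1$. This policy is stationary, attains equality in (7), and has
$$\mathbb E|(g\triangle w)\cap\mathcal C|=\beta L\operatorname{err}(\lambda_0+\delta).\tag{8}$$

*An arbitrary learner.* Draw $\theta$ uniformly. For each sensor and each $a=\pm1$, give the learner $n$ independent firing indicators. These suffice to simulate any $n$ adaptive queries.

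The relative entropy between the laws of sensor $j$'s indicators under $\theta_j=1$ and $\theta_j=-1$ is at most $16n\delta^2/(\beta^2\lambda_1)$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus the posterior means $\bar\theta_j$ are independent and identically distributed, with $\mathbb E|\bar\theta_j|\le1/2$.

Given the indicators, the $\theta_j$ are independent, and they affect only the first transition. We may therefore replace $\theta_j$ by $\bar\theta_j$ in that transition. Realize it with independent uniform variables $U_j$: an active sensor fires when $U_j\le(\lambda_0+\delta\bar\theta_ja_j)/\beta$, and then moves to $b_jS_j\prod_{u\in I_j}x_{0,u}$.

Let $O$ be the set of active sensors with $U_j\le(\lambda_0+\delta|\bar\theta_j|)/\beta$. Only these can fire, whatever the controls. Put $Y_j=S_j\mathbf 1\{j\in O\}$. Then $Y$ follows the model of Section 4.1 with
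$$\bar\lambda=\lambda_0+\delta\,\mathbb E|\bar\theta_j|\in[\lambda_0,\lambda_0+\delta/2].$$

Let $\Xi$ collect the training indicators, the $U_j$, the statuses of sensors and padding agents, the completed hidden states at times $0$ and $1$, and all internal randomness. Completed hidden states are uniform regardless of $w$, so $\Xi$ is independent of $(w,S,\mathcal C)$. Since $O$ is a function of $\Xi$ and is determined by $Y$, the variable $\Xi$ is conditionally independent of $w$ given $(Y,\mathcal C)$.

The learner's guess $g$ is a function of $(Y,\mathcal C,\Xi)$ and at most $m$ poll answers. Ranging over the possible answers gives a list as in Lemma 2(ii). When $m=0$, the learner's expected number of errors on $\mathcal C$ is at least $\beta L\operatorname{err}(\lambda_0+\delta/2)$.

*Case 1: $\delta/4\ge(K\sqrt L+m)/L$.* Take $\lambda_0=\lambda^*-3\delta/4$, which meets the range condition. Then
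$$\lambda_0+\delta=\lambda^*+\delta/4,\qquad\lambda_1\le\bar\lambda\le\lambda^*-\delta/4,\qquad m\le\beta dL/32 .$$
By Lemma 2, (7) and (8), the regret averaged over $\theta$ is at least $\gamma^2\beta dL/(24N)$. For small enough $c$, this case applies whenever $n\le c\min\{N,(N/m)^2\}$.

*Case 2: $m=0$ and $\delta<4K/\sqrt L$.* Cover $[\lambda^*-K/\sqrt L,\lambda^*+K/\sqrt L]$ by at most $8K/(\delta\sqrt L)$ consecutive intervals of length $\delta/2$. By (6), $\operatorname{err}$ falls by at least $d\delta\sqrt L/(48K)$ across one of them.

Choose $\lambda_0$ so that this interval is $[\lambda_0+\delta/2,\lambda_0+\delta]$. The range condition holds for large $L$. The average regret is then at least
$$\frac{\gamma^2\beta L}{4N}\cdot\frac{dc_1}{48K}\sqrt{L/n}.$$

Since $L=\Theta(N)$, the two cases prove the theorem. $\blacksquare$

**Remark 1.** Theorem 3 of [1] equates the optimal robust value with the average of the realization-wise optimal values. For a single policy deployed as in Section 3.2, these can differ. Take one hidden agent and its checker. Knowing the realization gives winning probability $(3+\beta)/4$, while one policy achieves only $\max\{3/4,(1+\beta)/2\}$. We use none of the value identities in [1].

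## 5. Learning the Robust Policy

### 5.1 Method

With $n\ll N$ samples, an estimated model can be accurate for most agents while its joint trajectories are nearly singular to the true ones. A centralized policy may be sensitive to this difference. We remove the difference by showing the policy a corrected trajectory.

**Sampling.** Following the coloring idea of [6], color the agents with $\Delta^2$ colors so that agents in a common parent set have different colors. Fix surjections from $[q]$ onto each local alphabet. Query every assignment of an index to each color, combined with every common control index. These $J=q^{\Delta^2+1}$ queries form a *sweep*, and they visit every row of every agent. Keeping one sample per row from each sweep, $n$ queries give $n_0=\lfloor n/J\rfloor$ samples from every row, all independent.

**Definition 1.** A *corrector* from a local kernel $p_i$ to a local kernel $p_i'$ consists of a random flag $F\in\{0,1\}$ and random probability vectors $Q_\ell$ such that, for every row $\ell$,
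$$\mathbb P(F=0)\,p_i(\cdot\mid\ell)+\mathbb E[FQ_\ell]=p_i'(\cdot\mid\ell).\tag{9}$$

When $F=0$ we keep the real transition, and when $F=1$ we replace it by a draw from $Q_\ell$. The flag does not depend on which row was used. The CP therefore needs to know which parents are present only when the flag is raised.

**Lemma 3 (Exact Correction from Samples).** Let $p_i$ satisfy Assumption 1. Let $p_i'$ be a known kernel whose rows are supported within those of $p_i$. From the supports and $s\ge1$ independent samples per row of $p_i$, one can construct a corrector from $p_i$ to $p_i'$ with
$$\mathbb P(F=1)\le\frac2\kappa\|p_i'-p_i\|_\infty+\frac{3q^{\Delta+2}}{\kappa\sqrt s}.$$
Here $\|\cdot\|_\infty$ is the largest absolute entry, and the probabilities include the randomness of the samples.

*Proof.* Omit the index $i$. Let $B_\ell(y)$ count outcome $y$ among the first $s-1$ samples of row $\ell$, and let $B_\ell^+(y)$ count it among all $s$. Define
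$$G(B)=\min_{\ell,\ y\in\operatorname{supp}p(\cdot\mid\ell)}\frac{s\,p'(y\mid\ell)}{B_\ell(y)+1}.$$
In each row the numerators sum to $s$ and the denominators to at least $s$, so $G\le1$. Using a fresh coin, set $F=0$ with probability $G(B)$.

When $B_\ell^+(y)>0$, let $B^{\ell,y}$ be $B$ with row $\ell$ replaced by $B_\ell^+$ minus one occurrence of $y$. Put
$$H_\ell(y)=\frac{B_\ell^+(y)}s\,G(B^{\ell,y}),$$
and put $H_\ell(y)=0$ when $B_\ell^+(y)=0$. The $(\ell,y)$ term in the minimum shows that $H_\ell(y)\le p'(y\mid\ell)$. Hence
$$Q_\ell=\frac{p'(\cdot\mid\ell)-H_\ell}{1-\sum_yH_\ell(y)}$$
is a probability vector. If the denominator vanishes, so does the numerator, and we choose $Q_\ell$ arbitrarily.

Fix $\ell$, and condition on $B_\ell^+$ and on $B_{\ell'}$ for all $\ell'\ne\ell$. This determines $H_\ell$ and $Q_\ell$. By exchangeability, the last sample of row $\ell$ equals $y$ with conditional probability $B_\ell^+(y)/s$. Thus $H_\ell(y)$ is the conditional probability that the last sample is $y$ and $F=0$. In particular, the conditional probability of $F=1$ is $1-\sum_yH_\ell(y)$. It follows that
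$$\mathbb E[FQ_\ell(y)]=p'(y\mid\ell)-\mathbb EH_\ell(y).$$
Unconditionally, the last sample is independent of $F$. Hence $\mathbb EH_\ell(y)=\mathbb P(F=0)\,p(y\mid\ell)$, which proves (9).

To bound the flag probability, consider one entry in the support and write $\tilde p=(B_\ell(y)+1)/s$. Since $p\ge\kappa$, treating the cases $\tilde p\ge\kappa/2$ and $\tilde p<\kappa/2$ separately gives
$$1-p'/\tilde p\le\frac2\kappa\big(|p'-p|+|\tilde p-p|\big).$$
Finally, $\mathbb E|\tilde p-p|\le3/(2\sqrt s)$, and there are at most $q^{\Delta+2}$ entries. $\blacksquare$

Write $V_R^\pi(p)$ for the robust value when the local kernels are $p$. Fix any $\alpha\in(0,1]$ with $\gamma\Delta^\alpha<1$. Such an exponent always exists.

**Lemma 4 (Emulation by Polling).** Let $p$ and $p'$ be two models on the same graph, with $p'$ known. Suppose the CP holds a corrector from $p_i$ to $p_i'$ for each agent $i$ and time $t\ge1$. Suppose these are independent of one another, of $W$, and of the system's randomness, and that
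$$\frac1N\sum_i\mathbb P(F_{i,t}=1)\le\zeta\,2^{t/2}.$$
For any $\pi'\in\Pi_{m_0}$ and $0<m\le N$, the CP can run a policy $\pi\in\Pi_{m_0+m}$ with
$$\mathbb EV_R^\pi(p)\ge V_R^{\pi'}(p')-\frac{(12\Delta\zeta N/m)^\alpha}{1-\gamma\Delta^\alpha}.$$

*Proof.* First ignore the budget. Set $\mathcal D_0=\emptyset$ and
$$\mathcal E_t=\{i:pa(i)\cap\mathcal D_{t-1}\ne\emptyset\},\qquad\mathcal D_t=\mathcal E_t\cup\{i:F_{i,t}=1\}.$$
At time $t$, poll the agents in $\mathcal D_t$ and their parents. Maintain a shadow state, with $\tilde x_0=x_0$, by the following rules.

1. If $i\notin\mathcal D_t$, or if $i$ is found to have dropped, set $\tilde x_{t,i}=x_{t,i}$.
2. If $i\in\mathcal E_t$ is active, draw $\tilde x_{t,i}$ from $(p_i')^W(\cdot\mid\tilde x_{t-1},a_{t-1,i})$.
3. If $i\in\mathcal D_t\setminus\mathcal E_t$ is active, draw a fresh $z\sim\mu$. Form the row $\ell$ from $\tilde x_{t-1}$ on the active parents, $z$ on the dropped parents, and $a_{t-1,i}$. Draw $\tilde x_{t,i}$ from the vector $Q_\ell$ of corrector $(i,t)$.

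Run $\pi'$ on the shadow states. Answer its own polls truthfully, and apply its controls to the real system.

Condition on $W$, on both trajectories and the controls through time $t-1$, and on the correctors through time $t-1$. An active agent in $\mathcal E_t$ has the required shadow law by rule 2. For an active agent outside $\mathcal E_t$, the real and shadow states of its parents agree. Its real transition is independent of its current corrector, so its shadow law is
$$\mathbb E_{z\sim\mu}\Big[\mathbb P(F_{i,t}=0)\,p_i(\cdot\mid\ell(z))+\mathbb E[F_{i,t}Q_{\ell(z)}]\Big]=(p_i')^W(\cdot\mid\tilde x_{t-1},a_{t-1,i})$$
by (9). These draws are independent across active agents. The dropped coordinates are copied from an independent draw from $\mu$. By induction, $(W,\tilde x,a)$ has exactly the law of $\pi'$ running in the model $p'$.

The real and shadow states differ only on $\mathcal D_t$. The degree bound gives
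$$\mathbb E|\mathcal D_t|\le\zeta N\sum_{s=1}^t\Delta^{t-s}2^{s/2}\le3\zeta N\Delta^t .$$
The expected number of extra polls through time $t$ is therefore at most $6(\Delta+1)\zeta N\Delta^t$.

Now impose the budget. If the extra polls would exceed $m$, stop polling and use a fixed control from then on. By Markov's inequality, the expected reward at time $t$ falls short of the expected shadow reward by at most
$$\min\Big\{1,\ 3\zeta\Delta^t+\frac{6(\Delta+1)\zeta N\Delta^t}m\Big\}\le\Big(\frac{12\Delta\zeta N\Delta^t}m\Big)^\alpha .$$
Multiply by $\gamma^t$ and sum over $t$. $\blacksquare$

### 5.2 Performance

Without polls, the standard plug-in argument already matches Theorem 1.

**Theorem 2 (Learning Without Polls).** Under Assumptions 1–4, there is a learner that returns a stationary policy with expected regret at most $C\sqrt{N/n}$, where $C=C(\Delta,q,\gamma)$.

*Proof.* We may assume $n_0\ge1$. Let $\hat p$ be the empirical kernels, and return an optimal stationary robust policy for $\hat p$.

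The squared Hellinger distance $\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$ is jointly convex, is subadditive over products, and dominates the squared total variation distance. Let $\eta^2$ be the sum of these distances between $p$ and $\hat p$ over all rows of all agents. For every $W$, $x$ and $a$, the one-step laws of the completed state under the two models are within total variation $\eta$.

Coupling the trajectories gives $|V_R^\pi(p)-V_R^\pi(\hat p)|\le\eta/(1-\gamma)^2$ for every $\pi$. Each row contributes at most its expected $\chi^2$ divergence, which is at most $q/n_0$. Hence $\mathbb E\eta^2\le Nq^{\Delta+2}/n_0$, and the expected regret is at most $2\mathbb E\eta/(1-\gamma)^2$. $\blacksquare$

The next result competes even with history-dependent policies that have a polling budget of their own.

**Theorem 3 (Learning With Polls).** Under Assumptions 1–4, let $m_0\ge0$, let $1\le m\le N$, and let $\alpha\in(0,1]$ satisfy $\gamma\Delta^\alpha<1$. From $n$ pre-dropout transitions one can construct $\hat\pi\in\Pi_{m_0+m}$ with
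$$\sup_{\pi\in\Pi_{m_0}}V_R^\pi-\mathbb EV_R^{\hat\pi}\le C\Big(\frac N{m\sqrt n}\Big)^\alpha,$$
where $C$ depends only on $\Delta,q,\kappa,\gamma$ and $\alpha$.

*Proof.* By enlarging $C$, we may assume $n_0\ge2$. Split the sweeps into disjoint batches of sizes $s_t=\lfloor n_0/2^{t+1}\rfloor$ for $t\ge0$. The learner proceeds as follows.

1. Form the empirical kernels $\hat p$ from batch $0$.
2. Find an optimal policy $\pi'\in\Pi_{m_0+m/2}$ for $\hat p$. One exists because this is a finite discounted partially observed problem.
3. For each $t\ge1$, use batch $t$ and Lemma 3 to build correctors from $p$ to $\hat p$. If $s_t=0$, use $F=1$ and $Q_\ell=\hat p_i(\cdot\mid\ell)$.
4. Deploy $\pi'$ through Lemma 4, with $m/2$ extra polls.

Condition on $\hat p$, and put
$$\zeta=\frac2{\kappa N}\sum_i\|\hat p_i-p_i\|_\infty+\frac{6q^{\Delta+2}}{\kappa\sqrt{n_0}},\qquad\Gamma=\frac{(24\Delta\zeta N/m)^\alpha}{1-\gamma\Delta^\alpha}.$$
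If $s_t\ge1$, then $s_t\ge n_0/2^{t+2}$. If $s_t=0$, then $\zeta2^{t/2}\ge1$. In both cases the correctors satisfy the hypothesis of Lemma 4, so
$$\mathbb E[V_R^{\hat\pi}(p)\mid\hat p]\ge V_R^{\pi'}(\hat p)-\Gamma .\tag{10}$$

To bound $V_R^{\pi'}(\hat p)$ from below, apply Lemma 4 in the opposite direction. This step is used only in the analysis, so both models may be treated as known. Let $G_i$ be the minimum of $p_i/\hat p_i$ over the entries where $\hat p_i>0$. Then $0\le1-G_i\le\|\hat p_i-p_i\|_\infty/\kappa$.

A flag of probability $1-G_i$, with
$$Q_\ell=\frac{p_i(\cdot\mid\ell)-G_i\,\hat p_i(\cdot\mid\ell)}{1-G_i},$$
is a corrector from $\hat p_i$ to $p_i$. If $G_i=1$, no correction is needed. Hence every policy in $\Pi_{m_0}$ for $p$ can be emulated in $\hat p$ by a policy in $\Pi_{m_0+m/2}$, with loss at most $\Gamma$. By optimality of $\pi'$,
$$V_R^{\pi'}(\hat p)\ge\sup_{\pi\in\Pi_{m_0}}V_R^\pi(p)-\Gamma .\tag{11}$$

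Finally, $\mathbb E\|\hat p_i-p_i\|_\infty\le q^{\Delta+2}/\sqrt{n_0}$, so $\mathbb E\zeta\le8q^{\Delta+2}/(\kappa\sqrt{n_0})$. Combine (10) and (11), and apply Jensen's inequality to $\zeta^\alpha$. $\blacksquare$

Taking $m_0=m=N$ gives expected loss $O(n^{-\alpha/2})$ relative to using the optimal policy of each realization. This is the comparison with separate policies made in the introduction.

**Remark 2.** Resets can be replaced by one pre-dropout trajectory that visits every row at least $n_0$ times with probability at least $1-\eta$. To see this, attach an independent infinite list of samples to each row, and let the trajectory consume each list in order. On the coverage event, the learner holds the first $n_0$ entries of every list and acts exactly as above. The bounds of Theorems 2 and 3 then hold with $n_0$ in place of $n$ and an extra term $\eta/(1-\gamma)$.

We can now answer Problems 1 and 2.

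**Theorem 4 (Optimal Sample Complexity).** Under Assumptions 1–4, fix $\beta,\gamma\in(0,1)$, $\Delta\ge\Delta_0(\beta)$, $q\ge4$ and $0<\kappa\le\kappa_0(\beta)$. Fix $\alpha\in(0,1]$ with $\gamma\Delta^\alpha<1$. There are constants $\epsilon_0,c,C>0$ such that, for all $N\ge N_0(\beta)$ and $0<\epsilon\le\epsilon_0$,
$$c\,N/\epsilon^2\le n^*(\epsilon,0)\le C\,N/\epsilon^2 .$$
Moreover, for all $1\le m\le N$,
$$c\min\{N,(N/m)^2\}\le n^*(\epsilon,m)\le C\min\big\{N\epsilon^{-2},\ (N/m)^2\epsilon^{-2/\alpha}\big\}.$$

*Proof.* Take $\epsilon_0$ smaller than the constant $c\gamma^2$ of Theorem 1. That theorem gives both lower bounds. The upper bounds follow from Theorem 2 and from Theorem 3 with $m_0=0$. $\blacksquare$

## 6. Conclusion

In the bounded-degree model studied here, the statistical cost of a robust policy comes from not knowing which agents remain. Inferring their identities can be discontinuous in the local transition probabilities, and this forces order $N/\epsilon^2$ pre-dropout transitions in the worst case. Polling lets the CP correct its observations exactly. At fixed small accuracy, $m$ polls reduce the cost to order $\min\{N,(N/m)^2\}$, and no method does better.

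Several questions remain. We have not determined the optimal dependence on $\epsilon$ when $m>0$. The results assume that $\mu$ is known and that marginalization is agent-wise. Finally, the correction procedure is local, but planning in the estimated model may be computationally expensive.
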